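# One Search for All Responses: The Exact Polynomial Gap between Safe Pattern Pruning and Two-Stage Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe pattern pruning (SPP) fits a sparse linear model over all item-sets or subgraphs of a database, using one tree search for each response vector and each penalty value. We determine how far this saving in searches can be pushed. Let the penalties form a geometric grid with ratio $1+\epsilon$. We give one search that reads neither the response nor the penalty and visits $O_\epsilon(N^\kappa)$ nodes. It finds the active patterns of every solution from which SPP can continue with at most $N$ visited nodes. The exponent does not depend on the database. It is the first index at which the sequence $z_1=1$, $z_l^2-z_l=z_{l-1}^2$ exceeds $1/\epsilon$, so $\kappa\sim2/\epsilon$. For all but countably many $\epsilon$, we construct graph databases showing that this exponent is exactly optimal. We also bound what can be gained by sharpening the SPP rule. The tightest rule on the same safe ball raises the exponent to $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ and no further.

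**Keywords:** Predictive pattern mining, Safe screening, Two-stage mining, Lower bounds, Multiplicative weights

## 1 Introduction

This paper concerns the limits of safe pruning in predictive pattern mining. The features in this problem are indicators of patterns, such as item-sets or subgraphs. There are too many to list, so a mining algorithm generates them along a tree and tries to skip most of it.

Nakagawa, Suzumura, Karasuyama, Tsuda and Takeuchi [1] distinguish two approaches. A *two-stage* method mines a set of patterns and then fits a model on that set, at the risk of missing patterns that the optimal model needs. A *direct* method lets the optimization guide the mining, at the price of repeated searches. Boosting-type direct methods [2] search once per added pattern. Safe pattern pruning, introduced in [1], searches once per response vector and penalty value.

The furthest this improvement could go is one search per database, shared by all responses and penalties. That would be an exact two-stage method whose first stage uses no labels. Without a restriction it would have to list essentially every pattern. We therefore ask it to cover only the problems that SPP itself handles within a budget of $N$ nodes. Even these form a continuum, and their searches can enter different parts of the tree.

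Our main result is that polynomially many patterns cover all of them, and that the degree of the polynomial is determined by the grid ratio $1+\epsilon$ alone.

| Pruning test that defines the budget $N$ | Optimal exponent of $N$ for one shared search |
|---|---|
| SPP rule | $\kappa(\epsilon)\sim 2/\epsilon$, exact for all but countably many $\epsilon$ |
| Tightest rule on the same safe ball | $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ |
| Radius zero (the optimality check of boosting) | Unbounded |

The result also gives a lower bound for SPP on every database: to find $M$ different active patterns, with any responses, SPP must make a search of size $\Omega_\epsilon(M^{1/\kappa})$.

The closest earlier result we know is that of Cheng et al. [3]. They bound the discriminative power of a pattern by a function of its frequency, and use this to choose a support threshold for two-stage mining. That argument does not bound the number of patterns mined, which motivated direct mining [4]. Later work on SPP observed that its rule is conservative [5], and developed working sets, smaller balls and multiple reference solutions [5, 6, 7]. All these searches depend on the response. We know of no earlier bound on a search shared by all responses in terms of the cost of SPP.

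We borrow several tools. The search takes Frank–Wolfe steps [8] on the objective of log-optimal investment [9], and is analyzed with the relative-entropy potential of multiplicative weights [10]. The graph example uses priority encoding by polynomials, due to Albanese et al. [11]. The sequence that defines $\kappa$ coincides with Nesterov's momentum sequence [12].

### 1.1 Notation and outline

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\theta(S)=\sum_{i\in S}\theta_i$. For probability vectors, $\mathrm{KL}(\pi\|\mu)=\sum_i\pi_i\ln(\pi_i/\mu_i)$. Subscripts on $O$ and $\Omega$ list the parameters on which the constant may depend.

§2 recalls SPP and defines the problem. §3 states the theorems and constructs the search. §4 gives the matching examples, and §5 concludes. The lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Problem setup

A database has $n\ge2$ records. Its patterns form the set $\mathcal T$ of non-root nodes of a finite tree with root $\varnothing$. Pattern $t$ occurs in a nonempty set $S_t\subseteq[n]$ of records, with indicator vector $x_t$ and size $v_t$. Let $\mathcal T_{\rm sub}(t)$ consist of $t$ and its descendants. Our upper bounds use only the property

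$$S_{t'}\subseteq S_t\qquad\text{for all }t'\in\mathcal T_{\rm sub}(t).$$

In item-set mining a child adds one item. In graph mining the patterns are the connected labeled subgraphs with at least one edge, and a child adds one edge. Our examples work for every tree of these kinds, including that of gSpan [13].

A search *expands* a node $t$ by generating its $c_t$ children, which are then *visited*. The root is always expanded. A visited node that is not expanded is *pruned*.

A *task* consists of a response $y$, a penalty $\lambda>0$, and one of the two losses of [1]. These are $\ell(y_i,\hat y_i)=\frac12(y_i-\hat y_i)^2$ for regression and $\ell(y_i,\hat y_i)=\frac12\max\{0,1-y_i\hat y_i\}^2$, with $y_i=\pm1$, for classification. The primal problem is

$$\min_{w,b}\ P_\lambda(w,b)=\sum_{i}\ell(y_i,\hat y_i)+\lambda\|w\|_1,\qquad \hat y=\sum_{t\in\mathcal T}w_tx_t+b\mathbf 1 .$$

Its dual is

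$$\max_\theta\ D_\lambda(\theta)=-\tfrac{\lambda^2}{2}\|\theta\|^2+\lambda y^\top\theta\quad\text{s.t.}\quad \mathbf 1^\top\theta=0,\quad |\theta(S_t)|\le1\ \ (t\in\mathcal T),$$

with the additional constraints $y_i\theta_i\ge0$ in classification. In that case we have absorbed the sign $y_i$ into the dual variable of [1].

The dual optimum $\theta^*$ is unique. A model and a dual feasible point are optimal exactly when

$$\lambda\theta_i^*=-\frac{\partial\ell(y_i,\hat y_i)}{\partial \hat y_i}\ \text{ for all }i,\qquad \theta^*(S_t)=\operatorname{sign}(w_t^*)\ \text{ whenever }w_t^*\neq0. \tag{1}$$

Patterns with $w_t^*\ne0$ are called *active*.

### 2.2 Existing method

Let $u_t(\theta)=\max_{S\subseteq S_t}|\theta(S)|$, the bound of Kudo et al. [14]. By (1), every active pattern has $u_t(\theta^*)\ge1$.

The path algorithm of [1] moves from the solution at $\lambda$ to the next penalty $\lambda'=\lambda/(1+\epsilon)$. We assume $0<\epsilon<1$ throughout. The algorithm uses the gap safe ball [15], with center $\theta^*$ and radius

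$$r=\sqrt{2\bigl(P_{\lambda'}(w^*,b^*)-D_{\lambda'}(\theta^*)\bigr)}\big/\lambda',$$

and prunes $t$ when $u_t(\theta^*)+r\sqrt{v_t}<1$.

This radius has a known closed form (cf. [16]). By (1), the optimal loss is $\lambda^2\|\theta^*\|^2/2$, so strong duality gives $y^\top\theta^*=\lambda\|\theta^*\|^2+\|w^*\|_1$. The gap at $\lambda'$ is therefore $(\lambda-\lambda')^2\|\theta^*\|^2/2$, and $r=\epsilon\|\theta^*\|$. The pruning criterion becomes

$$\mathrm{SPPC}(t)=u_t(\theta^*)+\epsilon\|\theta^*\|\sqrt{v_t}. \tag{2}$$

The tightest criterion that uses only $S_t$, this ball and the constraint $\mathbf 1^\top\theta=0$ is

$$\begin{aligned}\mathrm{BALL}(t)&=\max\{u_t(\theta):\|\theta-\theta^*\|\le r,\ \mathbf 1^\top\theta=0\}\\&=\max_{S\subseteq S_t}\Bigl\{|\theta^*(S)|+\epsilon\|\theta^*\|\sqrt{|S|(1-|S|/n)}\Bigr\}.\end{aligned} \tag{3}$$

The square root is the norm of the centered indicator vector of $S$. Both criteria are monotone in $S_t$.

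**Definition.** The *SPP cost* of a task is the number of nodes visited by the search that prunes when $\mathrm{SPPC}(t)<1$. A set of patterns is *$N$-universal for SPP* if, for every task of SPP cost at most $N$, it contains the active patterns of some optimal model. The same terms are defined for BALL.

Thus the cost of a task is that of the search launched from its solution. If all searches along a path $\lambda_0>\dots>\lambda_K$ visit at most $N$ nodes, an $N$-universal set covers $\lambda_0,\dots,\lambda_{K-1}$. It covers $\lambda_K$ if one further step also meets the budget.

Ranking patterns by frequency does not give a small universal set. Take one record $\{0\}$, two records $\{1,\dots,d\}$ and 97 empty records, and let only the first have a positive label. For $\epsilon\le1/2$, formula (8) below gives SPP cost $d+1$. Yet $2^d-1$ patterns are more frequent than the active one.

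## 3 One search for all responses

### 3.1 Basic idea

We first describe the argument informally. An active pattern $t$ determines a probability vector $\pi$ on $S_t$, obtained by normalizing a part of $\theta^*$. If the task has low cost, few nodes have $\pi$-mass close to one.

Our search does not know $\pi$. It keeps a guess $\mu$ and a bound $B\ge\exp\mathrm{KL}(\pi\|\mu)$. After visiting $O(N)$ nodes below its current position, it can update the guess at each frontier node $f$ in two ways.

- Reweighting $\mu$ multiplies $B$ by about $1-\epsilon\|\pi\|\sqrt{v_f}$. This helps when $f$ is frequent.
- Resetting $\mu$ to the uniform distribution on $S_f$ gives the bound $\|\pi\|^2v_f$. This helps when $f$ is rare.

The better update gives $B'\lesssim B(1-\epsilon\sqrt{B'})$. Since $B\ge1$ always, only a bounded number of updates is possible. Each multiplies the size of the search by $O(N)$.

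### 3.2 Main theorems

Define

$$z_0=0,\qquad z_l=\frac{1+\sqrt{1+4z_{l-1}^2}}{2},\qquad \kappa=\kappa(\epsilon)=\min\{l:z_l>1/\epsilon\}.$$

Then $z_1=1$ and $z_l^2-z_l=z_{l-1}^2$. For $l\ge2$ we have $\frac12\le z_l-z_{l-1}\le\frac12+\frac1{8z_{l-1}}$. Hence $z_l=l/2+O(\log l)$ and $\kappa=2/\epsilon+O(\log(2/\epsilon))$.

**Theorem 1 (One search suffices).** There is a deterministic search that is given only the records, $\epsilon$ and $N$, and visits $O_\epsilon(N^\kappa)$ nodes. It expands every pattern $t$ that has $u_t(\theta^*)\ge1$ for some task of SPP cost at most $N$. In particular, the visited set is $N$-universal for SPP.

The constant does not depend on $n$ or on the tree. Counting the active patterns gives the following consequence.

**Corollary 2.** On any database, if a finite collection of tasks has $M$ distinct active patterns in total, then one of the tasks has SPP cost $\Omega_\epsilon(M^{1/\kappa})$.

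The next theorem shows that the exponent cannot be improved. It bounds the size of the output, so it applies to every first stage shared among tasks, whatever its running time.

**Theorem 3 (The exponent is optimal).** The following hold for all sufficiently large $N$, with either loss alone.

(a) Suppose that $1/\epsilon$ is not a term of $(z_l)$, and fix $\delta>0$. There is a graph database with $O_{\epsilon,\delta}(\log N)$ records in which every $N$-universal set for SPP has $\Omega_{\epsilon,\delta}(N^{\kappa-\delta})$ patterns.

(b) Let $k=\lfloor 2/(e\epsilon)\rfloor-1$, and suppose that $k\ge2$. There is an item-set database with $O_\epsilon(\log N)$ records in which every $N$-universal set for SPP has $\Omega_\epsilon(N^k)$ patterns.

A sharper rule makes more tasks cheap. The last theorem determines how much can be gained in this way.

**Theorem 4 (The best rule on the ball).** Let $\epsilon\le1/12$.

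(a) Theorem 1 holds for BALL cost, with $\kappa$ replaced by $2+2\ln(20/\epsilon^2)/\ln(1+\epsilon/2)$.

(b) Let $k=\lfloor\ln(2\epsilon)/\ln(1-6\epsilon)\rfloor$. For all sufficiently large $N$, there are item-set and graph databases in which every $N$-universal set for BALL has $\Omega_\epsilon(N^k)$ patterns.

Both exponents in Theorem 4 are $\Theta(\epsilon^{-1}\log\epsilon^{-1})$. The radius-zero test $u_t(\theta^*)<1$ prunes whatever BALL prunes, for every $\epsilon$. By part (b), no polynomial bound holds for that test.

### 3.3 Proofs of Theorems 1 and 4(a)

We treat both statements with two parameters, $A\ge1$ and $0<\sigma<1$. Let $z^{(A)}_1=1$, and let $z^{(A)}_l$ be the positive root of $z^2-z=A(z^{(A)}_{l-1})^2$. Put

$$L=\min\{l:z^{(A)}_l>1/\sigma\}.$$

For $(A,\sigma)=(1,\epsilon)$ we have $L=\kappa$.

Let $\pi$ be a probability vector on $[n]$. A pattern $s$ is *heavy* for $\pi$ if $A\pi(S_s)+\sigma\|\pi\|\sqrt{v_s}\ge1$. We call $\pi$ a *witness* for $t$ if

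$$\pi(S_t)=1\qquad\text{and}\qquad c_\varnothing+\sum_{s\text{ heavy}}c_s\le N. \tag{4}$$

The first lemma removes the optimization problem from the argument.

**Lemma 5.** Suppose that a search visits at most $N$ nodes, and prunes a node $s$ only if $Au_s(\theta)+\sigma\|\theta\|\sqrt{v_s}<1$. Then every $t$ with $u_t(\theta)\ge1$ has a witness.

If $t$ has a witness, then $t$ and its non-root ancestors are heavy. They and the root therefore have at most $N$ children each. We generate only the first $N$ children of any node. This truncation keeps $t$, its children and its witness, so from now on we assume $c_s\le N$ for all $s$.

Algorithm 1 uses a small constant $\eta\in(0,1/2]$, to be fixed by Lemma 8. A *state* $(a,\rho,\mu,B)$ consists of a pattern $a$, a guess $\rho$ for $\|\pi\|$, a probability vector $\mu$ with support $S_a$, and a number $B$. Let $\nu_f$ be the uniform distribution on $S_f$, and define

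$$\tau_s(\rho)=\max\Bigl\{\frac{1-\sigma\rho\sqrt{v_s}}{A},\ \eta\Bigr\},\qquad U_s(\rho)=(1+\eta)^2\rho^2v_s .$$

Generated children are stored, so no node is generated twice.

> **Algorithm 1 (Label-free search)**
>
> 1. Expand the root. While at most $N$ nodes have been visited and some visited node is unexpanded, expand such a node with the largest $v_s$. Let $F_0$ be the set of visited, unexpanded nodes at the end.
> 2. For each $f\in F_0$ and each integer $j\ge0$ with $(1+\eta)^j\le1/\sigma$, put $\rho=(1+\eta)^j/\sqrt{v_f}$ and create the level-1 state $(f,\rho,\nu_f,U_f(\rho))$.
> 3. For $l=1,\dots,L-1$ and each level-$l$ state $(a,\rho,\mu,B)$, compute $(F,q)=\mathrm{Refine}(a,\rho,\mu)$. For each $f\in F$, create the level-$(l+1)$ state $(f,\rho,\mu',B')$ with
> $$B'=\min\{(1+\eta)^3\tau_f(\rho)B,\ U_f(\rho)\}.$$
> If the first term attains the minimum, take $\mu'_i\propto\mu_i/q_i$ on $S_f$. Otherwise take $\mu'=\nu_f$.
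>
> **Refine$(a,\rho,\mu)$**
>
> 1. Set $F=\{a\}$, $p=\mathbf 0\in\mathbb R^n$ and $\gamma=\eta^5/(2N)$.
> 2. While some $s\in F$ has $\sum_{i\in S_s}\mu_i/(\eta+p_i)>(1+\eta)\tau_s(\rho)$, expand $s$, replace it in $F$ by its children, and set
> $$p\leftarrow(1-\gamma c_s)\,p+\gamma c_s\,x_s/\tau_s(\rho).$$
> 3. Return $F$ and $q=\eta\mathbf 1+p$.

The first step confines $\|\pi\|$ to an interval whose endpoints have a bounded ratio. This is why the final bound does not involve $n$.

**Lemma 6.** Step 1 of Algorithm 1 visits at most $2N$ nodes. If $f\in F_0$ and $\pi$ is a witness for some $t\in\mathcal T_{\rm sub}(f)$, then $1\le\|\pi\|\sqrt{v_f}<1/\sigma$.

In Refine, the step size of a node is proportional to its number of children. By (4), the heavy nodes then contribute little to $q$, for every witness at once.

**Lemma 7.** A call of Refine visits at most $4N/\eta^7$ nodes. Every witness $\pi$ with $\|\pi\|\ge\rho$ satisfies $\pi^\top q\le(1+\eta)^2$.

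The next lemma limits the number of levels.

**Lemma 8.** There is an $\eta\in(0,1/2]$, depending only on $A$ and $\sigma$, for which no numbers $B_1,\dots,B_L\ge1$ satisfy

$$B_1\le\frac{(1+\eta)^2}{\sigma^2},\qquad B_l\le(1+\eta)^3B_{l-1}\max\Bigl\{\frac1A\Bigl(1-\frac{\sigma\sqrt{B_l}}{1+\eta}\Bigr),\ \eta\Bigr\}\quad(2\le l\le L). \tag{5}$$

We fix this $\eta$ and combine the lemmas.

**Proposition 9.** Algorithm 1 visits $O_{A,\sigma}(N^L)$ nodes and expands every pattern that has a witness.

*Proof.* By Lemmas 6 and 7, there are $O_{A,\sigma}(N^l)$ states of level $l$. Refine is called on levels $1,\dots,L-1$, and each call visits $O_{A,\sigma}(N)$ nodes. This proves the size bound.

Let $\pi$ be a witness for $t$, and suppose that $t$ is never expanded. Call a state $(a,\rho,\mu,B)$ *valid* if

$$t\in\mathcal T_{\rm sub}(a),\qquad \rho\le\|\pi\|\le(1+\eta)\rho,\qquad \mathrm{KL}(\pi\|\mu)\le\ln B .$$

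Whenever $t\in\mathcal T_{\rm sub}(f)$ and $\|\pi\|\le(1+\eta)\rho$, Jensen's inequality gives

$$\mathrm{KL}(\pi\|\nu_f)=\ln v_f+\sum_i\pi_i\ln\pi_i\le\ln\bigl(v_f\|\pi\|^2\bigr)\le\ln U_f(\rho). \tag{6}$$

Since $t$ is not expanded in step 1, it lies in $\mathcal T_{\rm sub}(f)$ for some $f\in F_0$. By Lemma 6 and (6), one of the level-1 states at $f$ is valid.

Now let $(a,\rho,\mu,B)$ be a valid state of level less than $L$, and let $(F,q)$ be the output of Refine. Again $t\in\mathcal T_{\rm sub}(f)$ for some $f\in F$. We claim that the new state at $f$ is valid. If it resets the guess, this follows from (6). Otherwise $\mu'_i=\mu_i/(q_iZ)$, where the stopping condition of Refine gives

$$Z=\sum_{i\in S_f}\mu_i/q_i\le(1+\eta)\tau_f(\rho).$$

By Jensen's inequality and Lemma 7,

$$\mathrm{KL}(\pi\|\mu')=\mathrm{KL}(\pi\|\mu)+\sum_i\pi_i\ln q_i+\ln Z\le\ln\bigl((1+\eta)^3\tau_f(\rho)B\bigr)=\ln B'.$$

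This proves the claim.

We obtain a chain of valid states with bounds $B_1,\dots,B_L$. Each is at least 1, because relative entropy is nonnegative. Step 2 gives $B_1\le(1+\eta)^2/\sigma^2$. If the level-$l$ state, $l\ge2$, is at node $f$, then $B_l\le U_f(\rho)$, and so $\rho\sqrt{v_f}\ge\sqrt{B_l}/(1+\eta)$. Substituting this into $B_l\le(1+\eta)^3\tau_f(\rho)B_{l-1}$ gives (5), contrary to Lemma 8. ∎

**Proof of Theorem 1.** By (2), Lemma 5 applies to every task of SPP cost at most $N$, with $(A,\sigma)=(1,\epsilon)$ and $\theta=\theta^*$. Proposition 9 gives the result. ∎

**Proof of Theorem 4(a).** The ball in (3) contains the ball with center $(1+\epsilon/2)\theta^*$ and radius $r/2$. We use only this smaller ball, so the proof also covers the analogue of the regularization path bound of [6].

Suppose that $s$ is pruned. The smaller ball contains $(1+\epsilon)\theta^*$, so

$$(1+\epsilon)u_s(\theta^*)<1.$$

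Next choose $S\subseteq S_s$ of size $\lceil v_s/2\rceil$. This size is at most $2n/3$, so $|S|(1-|S|/n)\ge v_s/6$. Moving from the center along the centered indicator of $S$, in the appropriate direction, shows that $(r/2)\sqrt{v_s/6}<1$. Hence

$$\epsilon\|\theta^*\|\sqrt{v_s}/5<1.$$

Add these two inequalities with weights $1-\epsilon/4$ and $\epsilon/4$. Since $(1-\epsilon/4)(1+\epsilon)\ge1+\epsilon/2$, we get

$$(1+\epsilon/2)\,u_s(\theta^*)+\frac{\epsilon^2}{20}\|\theta^*\|\sqrt{v_s}<1 .$$

Apply Lemma 5 and Proposition 9 with $A=1+\epsilon/2$ and $\sigma=\epsilon^2/20$. Finally, $z_l^{(A)}\ge A^{(l-1)/2}$ gives $L\le2+2\ln(1/\sigma)/\ln A$. ∎

### 3.4 Practical considerations

The second stage can certify its answer without another search. Solve the task on the visited patterns, obtaining a dual solution $\hat\theta$. Check that the root is fully expanded, and that $u_s(\hat\theta)<1$ at every visited node that is not fully expanded. If so, $\hat\theta$ is feasible for the full dual problem and the model is optimal. For a task of SPP cost at most $N$, Theorem 1 gives $\hat\theta=\theta^*$ and guarantees that the check succeeds.

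The experiments of [1] use 100 penalties spanning a factor of 100, so $1/\epsilon\approx21.0$. Since $z_{39}\approx20.8$ and $z_{40}\approx21.3$, the exponent for that grid is exactly 40. For item-sets, Theorem 3(b) gives at least 14. Theorem 1 should therefore be read as a structural bound on SPP. By Theorem 3, no shared search has a practical worst-case guarantee on such a grid.

We have assumed exact reference solutions at the preceding grid point, as in the path algorithm of [1]. The upper bounds do not cover references that are re-optimized at the new penalty, or balls cut by further half-spaces.

## 4 Examples attaining the bounds

### 4.1 Setup

All our examples use the *indicator response* $y=2x_t-\mathbf 1$ of a target pattern $t$.

**Lemma 10.** Let $R=S_t$, $v=|R|<n$ and $y=2x_t-\mathbf 1$. Put $\lambda_R=2v(n-v)/n$. For either loss and every $\lambda\le\lambda_R$,

$$\theta^*=\frac{x_t}{v}-\frac{\mathbf 1-x_t}{n-v}. \tag{7}$$

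If $\lambda<\lambda_R$, every optimal model has an active pattern whose occurrence set is $R$ or its complement.

The cost is thus the same at every step of the regularization path. Moreover, suppose that $M$ targets have distinct occurrence sets and that their indicator responses have cost at most $N$. Then **every $N$-universal set has at least $M/2$ patterns**.

For events $E$ and $R$, define

$$\Psi(E,R)=\max\{\Pr(E\mid R),\ \Pr(E\mid R^c)\}+\epsilon\sqrt{\frac{\Pr(E)}{\Pr(R)\Pr(R^c)}}. \tag{8}$$

This function is monotone in $E$. By (2) and (7), $\mathrm{SPPC}(s)=\Psi(S_s,R)$ when probabilities are frequencies in the database.

We specify each database by a distribution on records. By Hoeffding's inequality and a union bound, polynomially many events in $N$ can all have their probabilities matched, to any fixed accuracy, by a sample of $O(\log N)$ records. In each example, the probabilities we use take finitely many values that do not depend on $N$. Strict inequalities between continuous functions of them therefore carry over to such a sample.

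### 4.2 Graph classification/regression

We first build a tree of events that follows the sequence $(z_l)$. We then encode it by graphs. The encoding needs care, because the miner sees all subgraphs of a target and not only those on one chosen path.

**Proof of Theorem 3(a).** *The events.* By assumption $z_{\kappa-1}<1/\epsilon$. Choose $\bar z$ strictly between these numbers. For a small $\xi\in(0,1)$, put

$$p_0=1,\qquad p_l=\xi/z_l^2\quad(1\le l<\kappa),\qquad p_\kappa=\xi/\bar z^2 .$$

This sequence is strictly decreasing.

Consider the complete $Q$-ary tree of depth $\kappa$, whose nodes are words. To draw a record, keep each edge into depth $l$ independently with probability $p_l/p_{l-1}$. The record *holds* a word if all edges on the path to that word are kept. Let $E_a$ be the event that it holds $a$. For a word of length $l$, $\Pr(E_a)=p_l$.

Let $a$ have length $\kappa$. Let $a'$ have length $l$ with $1\le l<\kappa$, and suppose that it first differs from $a$ at its last symbol. Then $\Pr(E_{a'}\mid E_a)=p_l/p_{l-1}$ and $\Pr(E_{a'}\mid E_a^c)\le\xi/(1-\xi)$. As $\xi\to0$,

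$$\Psi(E_{a'},E_a)\ \longrightarrow\ \frac{z_{l-1}^2}{z_l^2}+\frac{\epsilon\bar z}{z_l}=1-\frac{1-\epsilon\bar z}{z_l}<1 .$$

This includes $l=1$, because $z_0=0$. Fix $\xi$, independently of $Q$, so that

$$\Psi(E_{a'},E_a)<1\quad\text{for all such pairs.} \tag{9}$$

Distinct words $a,\tilde a$ of length $\kappa$ satisfy $\Pr(E_a\cap E_{\tilde a})\le p_\kappa^2/p_{\kappa-1}<p_\kappa$. Hence there is a sample of $O_\epsilon(\log Q)$ records in which (9) holds and the $Q^\kappa$ full words are held by distinct, nonempty, proper subsets of the records.

*The graphs.* Fix an integer $J\ge\max\{2,\kappa/\delta\}$, and put $j_l=J^{l-1}$ and $m=j_\kappa$. Take $Q=2^{hm}$, where $h$ is an integer with $2^h\ge m$.

For each $l$, there is a field with $Q^{1/j_l}\ge m$ elements. Fix $m$ distinct points in it. Identify the $Q$ possible symbols at position $l$ with the polynomials of degree less than $j_l$ over this field. Write $a_l[i]$ for the value of the symbol $a_l$ at the $i$-th point. Any $j_l$ of these values determine $a_l$.

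For a full word $a$, let $H_a$ be a star with $m$ leaves. Its center has a reserved label, and leaf $i$ has the label

$$(i,\ a_1[i],\ \dots,\ a_\kappa[i]).$$

The graph of a record is the disjoint union of the stars $H_a$ of all full words that it holds.

Every pattern is now a sub-star of some $H_{a'}$. If it has at least $j_l$ leaves, it determines $a'_1,\dots,a'_l$, and so it occurs only in records that hold this prefix. In particular, $H_a$ occurs exactly in the records that hold $a$.

*The cost.* Take the indicator response of $H_a$. Let $s$ be a visited pattern with $j$ leaves, contained in $H_{a'}$. We claim that $a'_l=a_l$ whenever $j_l<j$.

Otherwise, let $l$ be the first index at which the two words differ. Then $j_l<j\le m$, so $l<\kappa$. The parent of $s$ has $j-1\ge j_l$ leaves, so it occurs only in records holding $(a'_1,\dots,a'_l)$. By (9) and the monotonicity of $\Psi$, the parent is pruned. This contradicts the fact that $s$ is visited.

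Thus $s$ is determined by its $j$ leaf positions and by the values there of the symbols with $j_l\ge j$. The SPP cost is at most

$$\sum_{j=1}^m\binom mj\prod_{l:\,j_l\ge j}Q^{j/j_l}\ \le\ 2^m\,Q^{1+1/J+1/J^2+\cdots}\ =\ 2^m\,Q^{J/(J-1)} .$$

Choose the largest $h$ for which this is at most $N$. Then $Q=\Omega_{\epsilon,\delta}(N^{1-1/J})$. By §4.1, every $N$-universal set has at least $Q^\kappa/2=\Omega_{\epsilon,\delta}(N^{\kappa-\delta})$ patterns. ∎

The patterns in this example have bounded size, but the records are large disconnected graphs. The next examples have only $O_\epsilon(N\log N)$ entries in total.

### 4.3 Item-set classification/regression

In both proofs there are $d=\lfloor N/2^k\rfloor$ items, and the targets are all item-sets of size $k$. It suffices to make their occurrence sets distinct and, for each target $t$, to make the criterion less than 1 at every single item $j\notin t$. By monotonicity only subsets of $t$ are then expanded, so the cost is at most $2^kd\le N$. By §4.1, every $N$-universal set has at least $\binom dk/2=\Omega_\epsilon(N^k)$ patterns.

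Write $E_s$ for the event that a record contains $s$.

**Proof of Theorem 3(b).** Let $p=(k-1)/(k+1)$. With probability $1-\xi$, take an empty record. Otherwise include each item independently with probability $p$. For $j\notin t$, as $\xi\to0$,

$$\Psi(E_{\{j\}},E_t)\ \longrightarrow\ p+\epsilon\Bigl(1+\frac2{k-1}\Bigr)^{(k-1)/2}<1-\frac2{k+1}+e\epsilon\le1 .$$

Fix $\xi$ so that $\Psi<1$. Distinct targets satisfy $\Pr(E_t\cap E_{t'})\le p\Pr(E_t)<\Pr(E_t)$. Both strict inequalities carry over to a sample of $O_\epsilon(\log N)$ records. ∎

**Proof of Theorem 4(b).** Include each item independently with probability $p=1-6\epsilon\ge1/2$. The choice of $k$ gives $2\epsilon\le p^k<4\epsilon\le1/3$. We can therefore choose a sample in which the targets have distinct occurrence sets and the following hold for each target $t$, with $R=S_t$:

- The frequency $\omega=|R|/n$ lies in $[\epsilon,1/2]$.
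- Each item $j\notin t$ occurs in at most a fraction $1-5\epsilon$ of $R$, and in at most that fraction of $R^c$.

Let $j\notin t$ and $S\subseteq S_{\{j\}}$. Let $\alpha$ and $\beta$ be the fractions of $R$ and $R^c$ that $S$ contains, and put

$$\Delta=1-|\alpha-\beta|\ge5\epsilon,\qquad \phi=|S|/n=\alpha\omega+\beta(1-\omega).$$

If $\alpha\ge\beta$, then $\beta\le\Delta$ and $\phi\le\omega+\Delta$. If $\alpha<\beta$, then $1-\beta\le\Delta$ and $1-\phi\le\omega+\Delta$. In both cases $\phi(1-\phi)\le\omega+\Delta$. By (7), the expression maximized in (3) is

$$\begin{aligned}1-\Delta+\epsilon\sqrt{\frac{\phi(1-\phi)}{\omega(1-\omega)}}&\le1-\Delta+\sqrt2\,\epsilon\Bigl(1+\frac{\Delta}{2\omega}\Bigr)\\&\le1-\Bigl(1-\frac1{\sqrt2}\Bigr)\Delta+\sqrt2\,\epsilon\ <\ 1,\end{aligned}$$

because $5(1-1/\sqrt2)>\sqrt2$. Hence $\mathrm{BALL}(\{j\})<1$.

For graphs, replace each record by a star whose center has a reserved label and whose leaves are labeled by the items. This preserves the patterns and their occurrence sets. ∎

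## 5 Conclusions

All SPP searches of size at most $N$, over all responses and penalties, can be replaced by one label-free search of size $O_\epsilon(N^{\kappa(\epsilon)})$. Graph databases show that the exponent is exact for all but countably many $\epsilon$. Replacing the SPP rule by the tightest rule on its ball multiplies the exponent by $\Theta(\log\epsilon^{-1})$. Two cases remain open. For item-sets we have located the leading term of the exponent only between $2/(e\epsilon)$ and $2/\epsilon$. We have also not proved optimality when $1/\epsilon$ is a term of $(z_l)$.

## Appendix A: Proofs

**Proof of Lemma 5.** Choose $S\subseteq S_t$ on which $\theta$ has constant sign and $|\theta(S)|=u_t(\theta)\ge1$. Put $\pi_i=|\theta_i|/u_t(\theta)$ on $S$, and $\pi_i=0$ elsewhere. Then $\pi(S_t)=1$ and $\|\pi\|\le\|\theta\|$, and $\pi(S_s)\le u_s(\theta)$ for every $s$. Thus the search prunes no heavy node. The non-root ancestors of a heavy node are heavy, so every heavy node is reached and expanded. The children of these nodes and of the root are all visited, which gives (4). ∎

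**Proof of Lemma 6.** Each expansion adds at most $N$ nodes and takes place when at most $N$ have been visited. This gives the bound $2N$.

If $F_0$ is nonempty, more than $N$ nodes were visited. By (4), some expanded pattern $s$ is not heavy, so $\sigma\|\pi\|\sqrt{v_s}<1$. The largest support size among the visited, unexpanded nodes never increases during step 1. Hence $v_f\le v_s$, which proves the upper bound. The lower bound follows from the Cauchy–Schwarz inequality, since $1=\pi(S_f)\le\|\pi\|\sqrt{v_f}$. ∎

**Proof of Lemma 7.** Write $\tau_s=\tau_s(\rho)$. Each update of $p$ is a convex combination, so $0\le p_i\le1/\eta$ throughout. The potential

$$\Phi=\sum_i\mu_i\ln(\eta+p_i)$$

can therefore increase by at most $\ln(1+\eta^{-2})\le1/\eta$ in total.

Consider the expansion of $s$. With $p$ taken before the update, let

$$g_i=\frac{(x_s)_i/\tau_s-p_i}{\eta+p_i}.$$

Then $|g_i|\le\eta^{-2}$, and the loop condition gives $\sum_i\mu_ig_i>(1+\eta)-1=\eta$. We also have $\gamma c_s\le\eta^5/2$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the potential increases by

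$$\sum_i\mu_i\ln(1+\gamma c_sg_i)\ \ge\ \gamma c_s\eta-(\gamma c_s)^2\eta^{-4}\ \ge\ \gamma c_s\eta/2 .$$

Summing over the expanded nodes gives $\sum_sc_s\le2/(\gamma\eta^2)=4N/\eta^7$.

Each node is expanded at most once in a call. The final vector is therefore

$$p=\sum_s\alpha_s\,x_s/\tau_s,\qquad 0\le\alpha_s\le\gamma c_s,\qquad \sum_s\alpha_s\le1 .$$

Let $\pi$ be a witness with $\|\pi\|\ge\rho$. If $s$ is not heavy, then $\pi(S_s)<(1-\sigma\|\pi\|\sqrt{v_s})/A\le\tau_s$. These nodes contribute at most 1 to $\pi^\top p$. By (4), the heavy nodes contribute at most $\gamma N/\eta\le\eta$. Hence $\pi^\top q\le1+2\eta\le(1+\eta)^2$. ∎

**Proof of Lemma 8.** Suppose that (5) has solutions for a sequence of values $\eta\to0$. The maximum in (5) is at most 1, so these solutions are bounded. A subsequence converges to numbers $B_l\ge1$ with

$$B_1\le\sigma^{-2},\qquad AB_l\le B_{l-1}\max\{1-\sigma\sqrt{B_l},\ 0\}.$$

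Since $B_l\ge1$, the first term of each maximum is positive. Put $\zeta_l=1/(\sigma\sqrt{B_l})$. The inequalities become

$$\zeta_1\ge1,\qquad \zeta_l^2-\zeta_l\ge A\zeta_{l-1}^2 .$$

By induction $\zeta_l\ge z_l^{(A)}$. Thus $\zeta_L>1/\sigma$, which means $B_L<1$, a contradiction. ∎

**Proof of Lemma 10.** Let $\theta$ be the vector in (7). Its entries sum to zero. Also $|\theta(S)|\le1$ for every $S\subseteq[n]$, with equality only for $S=R$ and $S=R^c$. Its signs agree with those of $y$, so it is dual feasible for both losses.

Take $w_t=2(1-\lambda/\lambda_R)$, $b=-1+\lambda/(n-v)$, and all other weights zero. Then $y-\hat y=\lambda\theta$ and $y_i\hat y_i<1$ for all $i$. For both losses, therefore, $-\partial\ell/\partial\hat y_i=\lambda\theta_i$. Since $\theta(S_t)=1$ and $w_t\ge0$, the conditions (1) hold. This proves (7).

By (1), all optimal models have the same loss, and hence the same $\|w\|_1$. This norm is positive when $\lambda<\lambda_R$. So every optimal model has an active pattern $s$, and $|\theta^*(S_s)|=1$ forces $S_s\in\{R,R^c\}$. ∎
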